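\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Elastic Representation Condenses Neurons:\\ A Sharp Feature Count for Scalar-Output Networks with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elastic Representation (ElRep) penalizes the nuclear and Frobenius norms of last-layer features to improve group robustness. Its existing theory concerns a linear surrogate. We analyze the penalty itself, for arbitrary data and networks of any depth and width. We assume rescalable last-layer units (such as ReLU units), a smooth convex loss, and weight decay $\alpha>0$ on the head. For scalar outputs and nuclear-norm weight $\lambda_1$, we prove that at \emph{every local minimum} the units are exact multiples, on the training set, of $O(1+1/(\lambda_1\sqrt\alpha))$ linearly independent, well-conditioned features. This count is sharp up to a constant. It does not depend on the sample size $n$, the input dimension, or the Frobenius weight, whereas $\Omega(n)$ features can be necessary without the nuclear norm. The result extends to minibatch penalties with sufficiently large batches, and a weaker rank bound holds for vector outputs. For analytic networks and losses, with weight decay on all parameters and a slightly smoothed penalty, small-step gradient descent converges to such a representation from almost every initialization. For a weight-decayed ReLU layer on a frozen backbone, we deduce a width-free generalization bound on each group.
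\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
A model that is accurate on average can fail on a minority group, particularly when it relies on spurious correlations. Large networks can also fit such a group perfectly in training and still generalize poorly on it \citep{sagawa}. Because group annotations are scarce, regularizers that need none are attractive.

Two recent methods regularize the last-layer representation. \citet{shi} penalize its nuclear norm so that few features are retained. \citet{wen} add a squared Frobenius norm and call the result Elastic Representation (ElRep). By analogy with the elastic net \citep{zou}, the second term is meant to preserve useful features that are strongly correlated. Both methods thus rest on a claim about which features survive training. The first is analyzed through a rank constraint on a specific distribution, and the second through a penalty on linear regression coefficients. Neither analysis says how many features the actual penalty leaves in a nonlinear network, or how correlated they can be.

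We answer these two questions. Suppose that the last-layer units can be rescaled individually, that the risk $\cL$ is nonnegative, convex and $\beta$-smooth, and that the head has weight decay $\alpha>0$. With $\lambda_1$ the weight of the nuclear norm, the answers depend on the single number
\[
M=\max\Big\{1,\ \frac{\cL(0)\sqrt\beta}{\lambda_1\sqrt\alpha}\Big\}.
\]
Under these assumptions, our contributions are the following.
\begin{enumerate}
\item For scalar outputs, \emph{every local minimum has at most $2M$ distinct features}. Each unit is an exact multiple of one of them on the training set. Some problems require $\lfloor M/3\rfloor$ features, and some require $n/4$ when $\lambda_1=0$. For $K$ outputs the representation has rank $O(\min\{\sqrt K M^2,M^4\})$.
\item For scalar outputs, the surviving features are \emph{well separated}: the representation matrix satisfies $\|H\|_*\|H^+\|_*\le 4M^2$ for every Frobenius weight. Up to constants, the upper bounds in these first two items also hold for a slightly smoothed nuclear norm and for sufficiently large minibatches.
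\item \emph{Gradient descent reaches this structure} from almost every initialization. Here we need an analytic network and loss, weight decay on all parameters, the smoothed penalty and a small step size.
\item For binary classification with a weight-decayed ReLU layer on $d$ frozen features, every local minimum \emph{generalizes on each group}. On a group with $n_G$ samples, the test error is at most twice the training error plus $\tilde O(Md/n_G)$ with high probability.
\end{enumerate}

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:method} sets up the problem. Section~\ref{sec:examples} gives the lower bounds and Section~\ref{sec:thy} the main theorems. Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{RELATED LITERATURE}\label{sec:literature}
Two streams of work are closest to ours. One bounds the number of neurons in regularized networks, and the other explains low-rank structure in trained networks.

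For shallow ReLU networks, weight decay acts as an $\ell_1$ penalty, and some minimizer has at most $n+1$ neurons \citep{rosset,bach}. \citet{jacot22} obtain $n(n+1)$ neurons per layer for deep networks and show that this order is tight. Concave penalties do better. \citet{pieper} explain why an $\ell_1$ penalty fails to merge nearby neurons, and prove that a concave penalty on the outer weights of a shallow network gives finitely supported local minimizers even with infinite data. \citet{chen} use second-order conditions to bound the nonzero entries, and hence the support, of local minimizers of $\ell_q$-penalized least squares with $q<1$. \citet{wipf} use concavity of a log-determinant in per-feature variances to obtain $n$-sparse local minima in sparse Bayesian learning.

We borrow from these papers the idea of playing concavity against the curvature of the loss. We also use the familiar description of a homogeneous neuron by its mass \citep{chizat}. The nuclear norm needs further arguments. It is convex in the representation, it couples all units, and its curvature in the masses degenerates when units coincide.

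In the second stream, neurons are known to align under small initialization \citep{maennel}, with a complete analysis for orthogonal inputs \citep{boursier}. Weight decay gives approximately low-rank weights when the features are clustered \citep{zangrando}, and gives neural collapse in suitable networks that end in linear layers \citep{jacot25}. \citet{nurisso} prune neurons experimentally with the nuclear norm of a Jacobian. Our structural theorems are exact and assume nothing about the data or the scale of the initialization.

\section{METHODOLOGY}\label{sec:method}
\subsection{Preliminaries and Notations}
The model is $f(x)=W^\top\Phi_\theta(x)$, with representation $\Phi_\theta(x)\in\R^p$ and head $W\in\R^{p\times K}$. For training inputs $x_1,\dots,x_n$, put
\[
H=n^{-1/2}[\Phi(x_1),\dots,\Phi(x_n)]^\top,\qquad C=H^\top H,\qquad R=\max_i\|\Phi(x_i)\|_2 .
\]
The columns of $H$ are $h_1,\dots,h_p$, its singular values are $s_i$, and its pseudoinverse is $H^+$. We write $\|\cdot\|_*$ and $\|\cdot\|_\Fr$ for the nuclear and Frobenius norms. The number of \emph{distinct features} is the number of different lines spanned by the nonzero $h_j$. It is at least $\rank H$ and can be much larger.

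\begin{assum}\label{as:scale}
The parameter $\theta$ contains disjoint blocks $\theta_1,\dots,\theta_p$ such that multiplying $\theta_j$ by $c>0$ multiplies $\Phi_j$ by $c$ and leaves the other coordinates of $\Phi$ unchanged.
\end{assum}
This holds for any network ending in a ReLU layer, $\Phi_j(x)=\max\{0,\theta_j^\top\psi(x)\}$, with an arbitrary trainable backbone $\psi$. It also holds for any architecture with a trainable gain on each last-layer unit.

\begin{assum}\label{as:smooth}
The risk is $\cL(HW)$, where $\cL:\R^{n\times K}\to[0,\infty)$ is twice continuously differentiable and $\nabla^2\cL\preceq\beta I$ for some $\beta>0$.
\end{assum}
For an average loss, $\beta$ is the curvature bound of the per-example loss. Thus $\beta=1$ for $(f-y)^2/2$, while the logistic loss has $\beta=1/4$ and $\cL(0)=\log2$. Reweighted losses are allowed.

\subsection{The Objective}
We study
\begin{equation}\label{eq:obj}
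F(W,\theta)=\cL(HW)+\lambda_1\Omega+\lambda_2\|H\|_\Fr^2+\frac\alpha2\|W\|_\Fr^2+\frac\gamma2\|\theta\|_2^2 ,
\end{equation}
where $\lambda_1,\alpha>0$ and $\lambda_2,\gamma\ge0$ unless stated otherwise. The \emph{plain} penalty $\Omega=\|H\|_*$ gives ElRep with weight decay. Some control of the head is necessary. If $\alpha=0$, shrinking the features and enlarging the head lowers $F$, so no local minimum has $H\ne0$.

We also allow smoothing and minibatching, the latter being used in practice \citep{shi}. For $\eps\ge0$ and an even batch size $b$, let
\[
\Omega=\E\,\Tr\big[(\hat C_b+\eps^2I)^{1/2}-\eps I\big].
\]
Here $\hat C_b$ is the average of $\Phi\Phi^\top$ over $b$ independent uniform draws from the training set. The full batch is $b=\infty$, with $\hat C_\infty=C$. The plain penalty is the case $\eps=0$, $b=\infty$.

We call $(W,\theta)$ \emph{stable} if it is a local minimum of $F$, or if $F$ is twice continuously differentiable and $\nabla F=0$, $\nabla^2F\succeq0$ there. Fix a number $B\ge\lambda_1\sqrt{\alpha/\beta}$ and define
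\begin{equation}\label{eq:M}
M=\frac{B\sqrt\beta}{\lambda_1\sqrt\alpha}\ge1,\qquad \tau=\frac{\alpha\lambda_1}{12\beta B}=\frac{1}{12M}\sqrt{\frac\alpha\beta}.
\end{equation}
Our theorems concern stable points that satisfy
\begin{align}
\cL(HW)+\alpha\|W\|_\Fr^2&\le B,\label{eq:level}\\
\bar\eps^{\,2}:=2\eps^2+2R^2/b&\le\tau^2.\label{eq:res}
\end{align}
If $\cL$ is convex, \eqref{eq:level} holds at every stable point with $B=\max\{\cL(0),\lambda_1\sqrt{\alpha/\beta}\}$ (Lemma~\ref{lem:stat}). This gives the $M$ of Section~\ref{sec:intro}. For nonconvex $\cL$, it holds whenever $F\le B/2$. Condition \eqref{eq:res} is vacuous for the plain penalty.

\subsection{Thought Experiment}
Take the plain penalty, two similar features $h_{1}=e_1+\xi e_2$ and $h_2=e_1-\xi e_2$ with $\xi>0$, and head weights $(1,1)$. Multiply the first unit and its head weight by $\sqrt{1+u}$, and the second unit and its head weight by $\sqrt{1-u}$. Every quadratic penalty in \eqref{eq:obj} is affine in $u$. The prediction moves by $2u\xi e_2$, so the second-order term of the risk is at most $2\beta\xi^2u^2$. The nuclear norm becomes
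\[
\Big(2+2\xi^2+4\xi\sqrt{1-u^2}\Big)^{1/2}=\sqrt2(1+\xi)-\frac{\xi u^2}{\sqrt2(1+\xi)}+O(u^4).
\]
The penalty gains order $\xi u^2$ while the risk loses only order $\xi^2u^2$. For small $\xi$ the point is therefore unstable, whatever $\lambda_2$ is. Our proofs extend this comparison to arbitrary near-dependencies among arbitrarily many units.

\section{EXAMPLES}\label{sec:examples}
Two examples show what a general theorem can and cannot say. Both use $K=1$ and the loss $(f-y)^2/2$.

\paragraph{Orthogonal features.} Let $p\le n$ and $\Phi_j(x_i)=\sqrt n\,\theta_j\mathbf 1\{i=j\}$, with scalar gains $\theta_j$. Set $y_i=\sqrt{2nB/p}$ for $i\le p$ and $y_i=0$ otherwise, so that $\cL(0)=B$.

\begin{prop}\label{prop:sharp}
In this example, let $\eps=\lambda_2=\gamma=0$. Every global minimum has $p$ distinct features if $b=\infty$ and $p\le M/3$, or if $b<\infty$ and $p\le (M/3)\sqrt{n/b}$.
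\end{prop}
So order $M$ is the best possible count. Moreover, no fixed batch size gives a bound in terms of $M$ alone, so some condition like \eqref{eq:res} is needed.

\paragraph{Removing the nuclear norm.} Let $x_1,\dots,x_n$ be $n\ge3$ equally spaced points on the unit circle in $\R^2$, all with label $1$. Let $\Phi_j(x)=\max\{0,\theta_j^\top x\}$ and $p\ge n+1$.

\begin{prop}\label{prop:circle}
In this example, let $\lambda_1=0$, $\gamma>0$ and $\alpha(2\lambda_2+\gamma)<1/16$. Every global minimum has at least $n/4$ distinct features.
\end{prop}
The Frobenius penalty therefore shares the defect of weight decay described by \citet{pieper}.

\section{THEORETICAL ANALYSIS}\label{sec:thy}
Assumptions~\ref{as:scale} and~\ref{as:smooth} are in force throughout this section.

\subsection{Feature Selection}
\paragraph{Settings.} We begin with $K=1$, which covers regression and binary classification. Put $\kappa=4$ for the plain penalty and $\kappa=32$ otherwise.

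\paragraph{Theoretical results.} The following is our main theorem.
\begin{thm}\label{thm:main}
Let $K=1$. At a stable point satisfying \eqref{eq:level} and \eqref{eq:res}, let $r$ be the number of distinct features. Then these features are linearly independent, every nonzero singular value of $H$ exceeds $\tau$, and
\[
r^2\le\|H\|_*\,\|H^+\|_*\le\kappa M^2 .
\]
In particular, $r\le2M$ for the plain penalty and $r\le6M$ in general.
\end{thm}
A small nuclear norm implies only approximate low rank. Stability removes the tail of the spectrum altogether, and it forces the units onto a basis of the remaining subspace. By Proposition~\ref{prop:sharp}, the count $2M$ is optimal within a factor of about six.

\begin{cor}\label{cor:corr}
In Theorem~\ref{thm:main}, the cosine $\rho$ between any two distinct features satisfies $\sqrt{1-\rho^2}\ge1/(\kappa M^2)$.
\end{cor}
For convex risks this threshold does not involve $\lambda_2$. No Frobenius weight lets the network keep two distinct features whose correlation exceeds it. This limits the analogy with the elastic net, which can keep arbitrarily correlated variables. There is no conflict with Proposition~5.2 of \citet{wen}, which concerns penalized coefficients. The trainable head matters here: with a frozen head and gains on fixed features, the nuclear norm is the convex trace Lasso of \citet{grave}, which does group correlated variables.

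For vector outputs we obtain exact low rank and lossless pruning. The same argument covers GroupDRO \citep{sagawa}.
\begin{thm}\label{thm:multi}
Let $K\ge1$ and $m^*=\min\{24\sqrt K M^2,\,576M^4\}$. At a stable point satisfying \eqref{eq:level} and \eqref{eq:res}, we have $\rank H\le m^*$. All but at most $m^*$ units can be deleted, and the rest rescaled, without changing $HH^\top$ or $HW$.

If instead $\cL$ is the maximum of $J$ convex risks that satisfy Assumption~\ref{as:smooth}, and $B\ge\cL(0)$, these conclusions hold with $m^*+J$ at every local minimum satisfying \eqref{eq:res}.
\end{thm}

\subsection{Training Dynamics}
\paragraph{Settings.} Let $\cL$ be convex and real analytic, and let each map $\theta\mapsto\Phi_\theta(x_i)$ be real analytic. Deep tanh or GELU networks with last-layer gains qualify. Take $\gamma>0$, $B=\max\{\cL(0),\lambda_1\sqrt{\alpha/\beta}\}$, $b=\infty$ and $0<\eps\le\tau/\sqrt2$.

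\paragraph{Theoretical results.} The objective is now smooth, yet its stable points still condense exactly.
\begin{thm}\label{thm:gd}
In this setting, for every $F_0$ there is $\eta_0>0$ with the following property. For each step size $0<\eta<\eta_0$ and Lebesgue-almost every initialization with $F\le F_0$, gradient descent on all parameters converges to a stable point satisfying \eqref{eq:level} and \eqref{eq:res}. The limit has $\rank H\le m^*$. If $K=1$, it has at most $6M$ distinct features.
\end{thm}
If training starts with $F<\cL(0)$, the limiting predictor is nonzero, because $F$ never increases. The threshold $\eta_0$ may depend on the network and the data, and we claim no rate of convergence.

\subsection{Group Robustness}
\paragraph{Settings.} Let $K=1$, $\gamma>0$ and $\Phi_j(x)=\max\{0,\theta_j^\top\psi(x)\}$ with $\psi(x)\in\R^d$. We consider local minima satisfying \eqref{eq:level} and \eqref{eq:res}.

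\paragraph{Theoretical results.} Here the condensation extends beyond the training set.
\begin{thm}\label{thm:group}
Every such local minimum has the following properties.
\begin{enumerate}
\item[(i)] On all inputs, $f$ equals a linear combination of at most $6M$ ReLU units on $\psi$.
\item[(ii)] For every test distribution $\mathcal D$ with $\E_{\mathcal D}\|\Phi\|_2^2<\infty$ and every predictor $f'=W'^\top\Phi$,
\[
\E_{\mathcal D}(f-f')^2\le\frac{\E_{\mathcal D}\|\Phi\|_2^2}{\tau^2}\cdot\frac1n\sum_{i=1}^n\big(f(x_i)-f'(x_i)\big)^2 .
\]
\item[(iii)] Suppose that the data are i.i.d.\ with labels $\pm1$, and that $\psi$ and $M$ are fixed in advance. Fix a group $G$, meaning any event of positive probability, and condition on its containing $n_G\ge1$ training samples. With probability at least $1-\delta$, all such local minima, of all widths, have test and training classification errors on $G$ satisfying
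\[
\mathrm{err}_G\le2\,\widehat{\mathrm{err}}_G+\frac{48Md\log(2n_G+1)+4\log(4/\delta)}{n_G}.
\]
\end{enumerate}
\end{thm}
Part (ii) needs no overlap between the training and test distributions. It says that two heads which nearly agree in training also nearly agree after any shift that keeps the features bounded. Part (iii) involves no margin or input norm, and the learner need not know $G$. A union bound gives the corresponding worst-group statement.

\section{CONCLUSION}\label{sec:conclusion}
For scalar-output networks with rescalable units, a smooth convex loss and a weight-decayed head, the nuclear norm in ElRep is an exact feature selector. Every local minimum keeps at most $2M$ well-separated features, and this order is sharp. The Frobenius penalty can neither replace this effect nor lift the bound. Our results do not say whether the surviving features are invariant or spurious. We also do not know the optimal batch-size threshold or the optimal rank bound for vector outputs.

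\begin{thebibliography}{99}\small
\bibitem[Absil et al.(2005)]{absil} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.
\bibitem[Bach(2017)]{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.
\bibitem[Boucheron et al.(2005)]{bbl} S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9, 2005.
\bibitem[Boursier et al.(2022)]{boursier} E. Boursier, L. Pillaud-Vivien, and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. \emph{NeurIPS}, 2022.
\bibitem[Chen et al.(2010)]{chen} X. Chen, F. Xu, and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. \emph{SIAM J. Sci. Comput.}, 32, 2010.
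\bibitem[Chizat(2022)]{chizat} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.}, 194, 2022.
\bibitem[Grave et al.(2011)]{grave} E. Grave, G. Obozinski, and F. Bach. Trace Lasso: a trace norm regularization for correlated designs. \emph{NeurIPS}, 2011.
\bibitem[Jacot et al.(2022)]{jacot22} A. Jacot, E. Golikov, C. Hongler, and F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. \emph{NeurIPS}, 2022.
\bibitem[Jacot et al.(2024)]{jacot25} A. Jacot, P. S\'uken\'ik, Z. Wang, and M. Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. arXiv:2410.04887, 2024.
\bibitem[Lee et al.(2019)]{lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176, 2019.
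\bibitem[Maennel et al.(2018)]{maennel} H. Maennel, O. Bousquet, and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
\bibitem[Mourtada and Rosasco(2022)]{mourtada} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.}, 360, 2022.
\bibitem[Nurisso et al.(2026)]{nurisso} M. Nurisso, P. Leroy, G. Petri, and F. Vaccarino. Topology and geometry of the learning space of ReLU networks: connectivity and singularities. arXiv:2602.00693, 2026.
\bibitem[Pieper and Petrosyan(2020)]{pieper} K. Pieper and A. Petrosyan. Nonconvex penalization for sparse neural networks. arXiv:2004.11515, 2020.
\bibitem[Rosset et al.(2007)]{rosset} S. Rosset, G. Swirszcz, N. Srebro, and J. Zhu. $\ell_1$ regularization in infinite dimensional feature spaces. \emph{COLT}, 2007.
\bibitem[Sagawa et al.(2020)]{sagawa} S. Sagawa, P. W. Koh, T. B. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. \emph{ICLR}, 2020.
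\bibitem[Shi et al.(2024)]{shi} Z. Shi, Y. Ming, Y. Fan, F. Sala, and Y. Liang. Domain generalization via nuclear norm regularization. \emph{CPAL}, 2024.
\bibitem[Wen et al.(2025)]{wen} T. Wen, Z. Wang, Q. Zhang, and Q. Lei. Elastic representation: mitigating spurious correlations for group robustness. \emph{AISTATS}, 2025.
\bibitem[Wipf and Rao(2004)]{wipf} D. Wipf and B. Rao. Sparse Bayesian learning for basis selection. \emph{IEEE Trans. Signal Process.}, 52, 2004.
\bibitem[Zangrando et al.(2024)]{zangrando} E. Zangrando, P. Deidda, S. Brugiapaglia, N. Guglielmi, and F. Tudisco. Provable emergence of deep neural collapse and low-rank bias in $L^2$-regularized nonlinear networks. arXiv:2402.03991, 2024.
\bibitem[Zou and Hastie(2005)]{zou} H. Zou and T. Hastie. Regularization and variable selection via the elastic net. \emph{JRSS B}, 67, 2005.
\end{thebibliography}

\appendix
\section{Curvature of the penalty}
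For $A\succeq0$ and $t>0$, put $P_t(A)=A(A+tI)^{-1}$ and $P_t=P_t(C)$. The matrix $P_t(A)$ is increasing in $A$ and decreasing in $t$.

For $\varphi\in\R^p$ let $D=\diag(\varphi)$. The \emph{mass path} multiplies $\theta_j$ and the $j$th row of $W$ by $\sqrt{1+u\varphi_j}$, for $u$ near $0$. Along it the predictions are $HW+uHDW$, and the three quadratic penalties are affine in $u$. Let $\Omega_\varphi(u)$ be the value of $\Omega$ along the path.

For $e\ge0$, write $\tilde s_i=(s_i^2+e^2)^{1/2}$ and define
\begin{align}
T_e&=\frac1\pi\int_0^\infty\Tr P_{v^2+e^2}\,dv=\sum_i\frac{s_i^2}{2\tilde s_i},\label{eq:T}\\
Q_e(\varphi)&=\frac1\pi\int_0^\infty\Tr\big[(P_{v^2+e^2}D)^2\big]\,dv=\sum_{i,k}\frac{s_i^2s_k^2\,\tilde D_{ik}^2}{2\tilde s_i\tilde s_k(\tilde s_i+\tilde s_k)}.\label{eq:Q}
\end{align}
The sums run over nonzero singular values, and $\tilde D$ is $D$ written in an orthonormal eigenbasis of $C$. We will use that $\Tr(ADA'D)$ is increasing in each of $A,A'\succeq0$.

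The first lemma is a sample resolvent bound of a kind familiar from ridge regression \citep{mourtada}.

\begin{lem}\label{lem:res}
Let $\hat C$ be the average of $\Phi\Phi^\top$ over $k$ independent uniform training samples. Then $\E P_t(\hat C)\succeq P_{t+R^2/k}$.
\end{lem}
\begin{proof}
Expanding $\|P_t(\hat C)^{1/2}(z-(\hat C+tI)z')\|_2^2\ge0$ gives
\[
z^\top P_t(\hat C)z\ge2z^\top\hat Cz'-z'^\top(\hat C^2+t\hat C)z' .
\]
We have $\E\hat C=C$ and $\E\hat C^2=(1-1/k)C^2+k^{-1}\E[\|\Phi\|_2^2\Phi\Phi^\top]\preceq C^2+(R^2/k)C$. Take expectations and choose $z'=(C+(t+R^2/k)I)^{-1}z$.
\end{proof}

The second lemma shows that minibatching costs no more curvature than smoothing does.

\begin{lem}\label{lem:curv}
The function $\Omega_\varphi$ is twice continuously differentiable near $0$. For the plain penalty, $\Omega_{\mathbf 1}'(0)=T_0$ and $-\Omega_\varphi''(0)=Q_0(\varphi)$. In all cases,
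\[
\Omega_{\mathbf 1}'(0)\ge T_{\bar\eps}/\sqrt2,\qquad -\Omega_\varphi''(0)\ge Q_{\bar\eps}(\varphi)/\sqrt2 .
\]
\end{lem}
\begin{proof}
For $a\ge0$ we have $\sqrt{a+\eps^2}-\eps=\pi^{-1}\int_0^\infty\log(1+a/t)\,dv$, where $t=v^2+\eps^2$. Along the path, $\hat C_b$ becomes $(I+uD)^{1/2}\hat C_b(I+uD)^{1/2}$. With $\hat P=P_t(\hat C_b)$,
\[
\det\big(I+(I+uD)\hat C_b/t\big)=\det(I+\hat C_b/t)\,\det(I+uD\hat P).
\]
Therefore
\[
\Omega_\varphi(u)-\Omega_\varphi(0)=\frac1\pi\,\E\int_0^\infty\log\det\big(I+u\hat P^{1/2}D\hat P^{1/2}\big)\,dv .
\]
For $|u|\,\|\varphi\|_\infty\le1/2$, the integrand and its first two derivatives in $u$ are bounded by a constant times $\Tr\hat P$, which is integrable in $v$. We may thus differentiate under the integral:
\[
\Omega_{\mathbf 1}'(0)=\frac1\pi\int_0^\infty\E\Tr\hat P\,dv,\qquad
-\Omega_\varphi''(0)=\frac1\pi\int_0^\infty\E\Tr(\hat PD\hat PD)\,dv .
\]
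This proves the claims for the plain penalty.

For finite $b$, split the batch into independent halves, so that $\hat C_b=(\hat C'+\hat C'')/2$. Then $\hat P\succeq P_{2t}(\hat C')$ and $\hat P\succeq P_{2t}(\hat C'')$. By Lemma~\ref{lem:res}, both lower bounds have expectation at least $P^*:=P_{2v^2+\bar\eps^2}$. Hence $\E\Tr\hat P\ge\Tr P^*$, and by independence
\[
\E\Tr(\hat PD\hat PD)\ge\Tr\big(\E P_{2t}(\hat C')\,D\,\E P_{2t}(\hat C'')\,D\big)\ge\Tr(P^*DP^*D).
\]
For $b=\infty$ the same two bounds follow from $\hat P\succeq P^*$. Substituting $v\mapsto v/\sqrt2$ finishes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:multi}}
We first record the consequences of stability, and then count the directions in which masses can move.

\begin{lem}\label{lem:stat}
At a stable point the following hold.
\begin{enumerate}
\item[(a)] $W=H^\top Y$ for a matrix $Y$ with $\|Y\|_\Fr^2\le2\beta\cL(HW)/\alpha^2$. If $\cL$ is convex, then $\cL(HW)+\alpha\|W\|_\Fr^2\le\cL(0)$.
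\item[(b)] $\lambda_1\sum_{s_i\ge\bar\eps}s_i\le2\alpha\|W\|_\Fr^2$. For the plain penalty, $\lambda_1\|H\|_*\le\alpha\|W\|_\Fr^2$.
\item[(c)] $\beta\|HDW\|_\Fr^2\ge-\lambda_1\Omega_\varphi''(0)$ for every $\varphi$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Stationarity in $W$ gives $W=H^\top Y$ with $Y=-\nabla\cL(HW)/\alpha$. For any $Z$,
\[
0\le\cL(Z-\nabla\cL(Z)/\beta)\le\cL(Z)-\|\nabla\cL(Z)\|_\Fr^2/(2\beta),
\]
which bounds $Y$. Convexity gives $\cL(0)\ge\cL(HW)+\alpha\langle Y,HW\rangle=\cL(HW)+\alpha\|W\|_\Fr^2$.

(b) Multiply every $\theta_j$ by $\sqrt{1+u}$ and divide $W$ by $\sqrt{1+u}$. The predictions do not change. The derivative of $F$ at $u=0$ vanishes, so
\[
2\lambda_1\Omega_{\mathbf 1}'(0)+2\lambda_2\|H\|_\Fr^2+\gamma\sum_j\|\theta_j\|_2^2=\alpha\|W\|_\Fr^2 .
\]
For the plain penalty, $2\Omega_{\mathbf 1}'(0)=\|H\|_*$. In general, Lemma~\ref{lem:curv} and \eqref{eq:T} give $2\Omega'_{\mathbf 1}(0)\ge\frac12\sum_{s_i\ge\bar\eps}s_i$, because $\tilde s_i\le\sqrt2s_i$ for these terms.

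(c) The second derivative of $F$ along the mass path is nonnegative. It is also at most $\beta\|HDW\|_\Fr^2+\lambda_1\Omega_\varphi''(0)$.
\end{proof}

\begin{lem}\label{lem:count}
Let $m=\dim\operatorname{span}\{h_jh_j^\top:j\le p\}$. At a stable point satisfying \eqref{eq:level} and \eqref{eq:res},
\[
\rank H\le m\le\sum_{i:\,s_i>\tau}\min\{K,\,s_i^2/\tau^2\}.
\]
\end{lem}
\begin{proof}
Linearly independent vectors have linearly independent outer products, so $\rank H\le m$.

Put $P=P_{\tau^2}$ and $X=P^{1/2}DP^{1/2}$. Since $P$ and $H^\top$ have the same range, $X=0$ exactly when $HDH^\top=0$. As $\varphi$ varies, the matrices $X$ therefore form a space $\mathcal X$ of dimension $m$.

We bound the curvature of the penalty from below. By \eqref{eq:res}, $P_{v^2+\bar\eps^2}\succeq P_{v^2+\tau^2}\succeq\frac{\tau^2}{v^2+\tau^2}P$. Hence
\[
Q_{\bar\eps}(\varphi)\ge\frac{\|X\|_\Fr^2}\pi\int_0^\infty\frac{\tau^4\,dv}{(v^2+\tau^2)^2}=\frac\tau4\|X\|_\Fr^2 .
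\]

Next we rewrite the curvature bound of the risk. Since $W=H^\top Y$, we have $W=P^{1/2}U$ with $U=(P^+)^{1/2}W$. The matrix $HC^+H^\top$ is a projection, and $2\beta\tau^2\le\alpha$ by \eqref{eq:M}. Thus
\[
\|U\|_\Fr^2=\|W\|_\Fr^2+\tau^2\Tr(W^\top C^+W)\le\|W\|_\Fr^2+\tau^2\|Y\|_\Fr^2\le\|W\|_\Fr^2+\frac{\cL(HW)}\alpha\le\frac B\alpha .
\]
Also $\|HDW\|_\Fr=\|(C+\tau^2I)^{1/2}XU\|_\Fr$. Lemmas~\ref{lem:curv} and~\ref{lem:stat}(c), with $\lambda_1=12\beta B\tau/\alpha$, now give
\begin{equation}\label{eq:form}
\|(C+\tau^2I)^{1/2}XU\|_\Fr^2\ge\frac{\lambda_1\tau}{4\sqrt2\,\beta}\|X\|_\Fr^2>\frac{2\tau^2B}{\alpha}\|X\|_\Fr^2\qquad(X\in\mathcal X\setminus\{0\}).
\end{equation}

As a quadratic form on all $p\times p$ matrices, the left side has eigenvalues $(s_i^2+\tau^2)\omega_k$. Here the $s_i^2$ are the eigenvalues of $C$ and the $\omega_k$ are those of $UU^\top$. By the min--max principle, at least $m$ of these products exceed $2\tau^2B/\alpha$.

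Let $N_i$ count such products for a fixed $i$. At most $K$ of the $\omega_k$ are nonzero, and their sum is at most $B/\alpha$. So $N_i\le K$ and $N_i<(s_i^2+\tau^2)/(2\tau^2)$. It follows that $N_i=0$ when $s_i\le\tau$, and $N_i\le s_i^2/\tau^2$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $H\ne0$.

\emph{Step 1: the units lie on independent lines.} For $K=1$, Lemma~\ref{lem:count} gives
\[
\rank H\le m\le\#\{i:s_i>\tau\}\le\rank H .
\]
All these numbers are equal, so every nonzero singular value exceeds $\tau$. Relabel the units so that $h_1,\dots,h_m$ is a basis of the column space. Then $h_1h_1^\top,\dots,h_mh_m^\top$ span all the outer products $h_jh_j^\top$. If $h_j=\sum_{i\le m}c_ih_i$, linear independence of the matrices $h_ih_k^\top$ forces $c_ic_k=0$ for $i\ne k$. So $h_j$ is a multiple of one basis vector, and $r=m$.

\emph{Step 2: merge equal features.} Write $H=\bar HV^\top$, where $\bar H$ has $r$ independent columns and $V$ has orthonormal columns with disjoint supports, one support for each feature. By Lemma~\ref{lem:stat}(a), $W=Vw$ for some $w\in\R^r$ with $\|w\|_2=\|W\|_\Fr$. The matrix $S=(\bar H^\top\bar H)^{1/2}$ is invertible, and its eigenvalues are the nonzero $s_i$.

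Restrict to mass paths that are constant on these supports, and index them by $\varphi\in\R^r$. Then $HDW=\bar H\diag(w)\varphi$, and $Q_e(\varphi)$ is given by \eqref{eq:Q} with $S^2$ in place of $C$. Since $s_i>\bar\eps$, formula \eqref{eq:Q} shows that $Q_{\bar\eps}\ge2^{-3/2}Q_0$. Lemmas~\ref{lem:curv} and~\ref{lem:stat}(c) give
\begin{equation}\label{eq:merged}
\beta\|S\diag(w)\varphi\|_2^2\ge(\lambda_1/c)\,Q_0(\varphi),
\end{equation}
with $c=1$ for the plain penalty and $c=4$ otherwise.

\emph{Step 3: a diagonal lower bound on $Q_0$.} Put $t_l=(S^{-1})_{ll}>0$ and $A=\diag(\varphi_l/t_l)$. Let $\tilde D$ and $\tilde A$ be $\diag(\varphi)$ and $A$ in an orthonormal eigenbasis of $S$. By \eqref{eq:Q}, $Q_0(\varphi)=\sum_{i,k}\tilde D_{ik}^2/(2/s_i+2/s_k)$. The Cauchy--Schwarz inequality gives
\[
\Big(\sum_l\frac{\varphi_l^2}{t_l}\Big)^2=\langle\tilde D,\tilde A\rangle^2\le Q_0(\varphi)\sum_{i,k}\Big(\frac2{s_i}+\frac2{s_k}\Big)\tilde A_{ik}^2=4Q_0(\varphi)\Tr(S^{-1}A^2).
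\]
Since $\Tr(S^{-1}A^2)=\sum_l\varphi_l^2/t_l$, we obtain $Q_0(\varphi)\ge\sum_l\varphi_l^2/(4t_l)$.

\emph{Step 4: bound the inverse.} Put $q=4c\beta/\lambda_1$. By \eqref{eq:merged} and Step 3, every $w_l$ is nonzero and
\[
S^2\succeq\diag\big(1/(qw_l^2t_l)\big).
\]
Inversion reverses the positive semidefinite order, and the square root preserves it. So $S^{-1}\preceq\diag\big((qw_l^2t_l)^{1/2}\big)$. Comparing diagonal entries gives $t_l\le(qw_l^2t_l)^{1/2}$, that is, $t_l\le qw_l^2$. Summing over $l$,
\[
\|H^+\|_*=\sum_lt_l\le\frac{4c\beta\|W\|_\Fr^2}{\lambda_1}\le\frac{4c\beta B}{\alpha\lambda_1}.
\]
By Lemma~\ref{lem:stat}(b), $\|H\|_*\le B/\lambda_1$ for the plain penalty and $\|H\|_*\le2B/\lambda_1$ otherwise. The product is at most $\kappa M^2$. Finally, $r^2\le(\sum_is_i)(\sum_i1/s_i)$ by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:corr}]
Let $\bar h_1,\bar h_2$ be the corresponding columns of $\bar H$. The extreme singular values of $\bar H$ satisfy
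\[
s_{\min}\le\min_a\|\bar h_1-a\bar h_2\|_2=\|\bar h_1\|_2\sqrt{1-\rho^2}\le s_{\max}\sqrt{1-\rho^2}.
\]
Theorem~\ref{thm:main} gives $s_{\max}/s_{\min}\le\kappa M^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
By Lemma~\ref{lem:stat}(b), $\sum_{s_i>\tau}s_i/\tau\le2B/(\lambda_1\tau)=24M^2$. Each term in Lemma~\ref{lem:count} is at most $\sqrt K\,s_i/\tau$ and at most $(s_i/\tau)^2$. Hence $m\le m^*$.

By Carath\'eodory's theorem for cones, $HH^\top=H\diag(\mu)H^\top$ for some $\mu\ge0$ with at most $m$ nonzero entries. Multiply unit $j$ and its head row by $\sqrt{\mu_j}$, deleting the unit if $\mu_j=0$. The predictions become $H\diag(\mu)H^\top Y=HW$.

Now let $\cL=\max_{g\le J}\cL_g$. At a local minimum, $W$ minimizes a convex function. So $\alpha W=-H^\top\nabla\bar\cL(HW)$ for a convex combination $\bar\cL$ of the risks that attain the maximum. The proof of Lemma~\ref{lem:stat}(a) applies to $\bar\cL$, and it gives \eqref{eq:level} because $\bar\cL(0)\le\cL(0)$. The proof of part (b) is unchanged.

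Suppose that $\langle\nabla\cL_g(HW),HDW\rangle=0$ for all $g$. Then $\cL(HW+uHDW)\le\cL(HW)+\beta u^2\|HDW\|_\Fr^2/2$, and local minimality gives part (c) for this $\varphi$. Since $HDW=HDH^\top Y$, these are $J$ linear conditions on $X$. Thus \eqref{eq:form} holds on a subspace of dimension at least $m-J$, and $m\le m^*+J$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gd}}
We use two published results.
\begin{itemize}
\item Let $F$ be real analytic and $(z_k)$ bounded. Suppose that $F(z_k)-F(z_{k+1})\ge\sigma\|\nabla F(z_k)\|_2\|z_{k+1}-z_k\|_2$ for some $\sigma>0$, and that $F(z_{k+1})=F(z_k)$ implies $z_{k+1}=z_k$. Then $(z_k)$ converges \citep{absil}.
\item Let $F$ be twice continuously differentiable with $\|\nabla^2F\|\le\Lambda$, and let $0<\eta<1/\Lambda$. The initializations from which gradient descent converges to a critical point with a negative Hessian eigenvalue form a null set \citep{lee}.
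\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
The matrix square root is analytic on positive definite matrices, so $F$ is analytic. The set $\mathcal S=\{F\le F_0\}$ is compact because $\alpha,\gamma>0$. Take a smooth, compactly supported $\chi$ with values in $[0,1]$ that equals $1$ near $\mathcal S$. Put $\tilde F=\chi F+(1-\chi)(F_0+1)$. Then $\{\tilde F\le F_0\}=\mathcal S$, and $\|\nabla^2\tilde F\|\le\Lambda$ for some $\Lambda>0$.

Let $\eta_0=1/\Lambda$. Each gradient step on $\tilde F$ lowers it by at least $\eta\|\nabla\tilde F\|_2^2/2$. Iterates started in $\mathcal S$ therefore stay there, and they coincide with those for $F$. The first result applies with $\sigma=1/2$. The limit is critical because the steps tend to zero. By the second result applied to $\tilde F$, the limit is stable for almost every initialization.

Lemma~\ref{lem:stat}(a) gives \eqref{eq:level}, and the choice of $\eps$ gives \eqref{eq:res}. Theorems~\ref{thm:main} and~\ref{thm:multi} now apply.
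\end{proof}

\section{Proof of Theorem~\ref{thm:group}}
\begin{lem}\label{lem:relu}
Let $\Phi_j(x)=\max\{0,\theta_j^\top\psi(x)\}$, $\gamma>0$ and $\lambda_1\ge0$. At a local minimum, $h_j=0$ implies $\theta_j=0$, and $h_j=ch_k$ with $c>0$ implies $\theta_j=c\theta_k$.
\end{lem}
\begin{proof}
Let $\mathcal A(h)$ be the set of incoming weight vectors that produce the column $h$. It is defined by linear equalities and weak inequalities, so it is closed and convex. Moving $\theta_j$ within $\mathcal A(h_j)$ changes only the term $\gamma\|\theta_j\|_2^2/2$. Hence $\theta_j$ is the unique point of least norm in $\mathcal A(h_j)$. The claims follow from $0\in\mathcal A(0)$ and $\mathcal A(ch)=c\mathcal A(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
(i) The columns of $H$ are nonnegative, so proportional nonzero columns have a positive ratio. By Lemma~\ref{lem:relu}, the corresponding units are proportional on all inputs, and units with $h_j=0$ vanish everywhere. Theorem~\ref{thm:main} bounds the number of classes by $6M$.

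(ii) The same argument shows that $\Phi(x)$ lies in the range of $V$, which is the range of $C$, for every $x$. Let $\Pi$ be the orthogonal projection onto it. Then
\[
|f(x)-f'(x)|\le\|\Phi(x)\|_2\|\Pi(W-W')\|_2\le\tau^{-1}\|\Phi(x)\|_2\|H(W-W')\|_2 .
\]
Square and integrate.

(iii) Consider the classifiers that predict $+1$ when $f>0$, where $f$ is a combination of $r=\lfloor6M\rfloor$ ReLU units on $\psi$. On $N$ points, Sauer's lemma allows at most $(N+1)^{rd}$ joint activation patterns. Given a pattern, the outputs are linear in $rd$ parameters. So the growth function satisfies $\mathcal N(N)\le(N+1)^{2rd}$.

Conditionally on which samples belong to $G$, those samples are i.i.d.\ from the distribution of the group. The relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{bbl} states that, with probability at least $1-\delta$, every classifier in the class satisfies
\[
\mathrm{err}_G-\widehat{\mathrm{err}}_G\le2\sqrt{\mathrm{err}_G\,\Delta},\qquad \Delta=\frac{\log\mathcal N(2n_G)+\log(4/\delta)}{n_G}.
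\]
The right side is at most $\mathrm{err}_G/2+2\Delta$, so $\mathrm{err}_G\le2\,\widehat{\mathrm{err}}_G+4\Delta$. By (i), the class contains all the local minima in question.
\end{proof}

\section{Proofs of Propositions~\ref{prop:sharp} and~\ref{prop:circle}}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
All the covariance matrices are diagonal. With $a=\sqrt{2B/p}$, the objective is
\[
\sum_{j\le p}\Big[\tfrac12(a-\theta_jW_j)^2+\tfrac\alpha2W_j^2+\lambda|\theta_j|\Big].
\]
Here $\lambda=\lambda_1$ for $b=\infty$. For finite $b$, $\lambda=\lambda_1\sqrt{n/b}\,\E\sqrt N$ with $N\sim\mathrm{Bin}(b,1/n)$. Since $\sqrt N\le N$, this is at most $\lambda_1\sqrt{b/n}$.

A summand with $\theta_j=0$ is at least $a^2/2$. Its minimum subject to $\theta_jW_j=a$ is $\frac32(\alpha\lambda^2a^2)^{1/3}$. The latter is smaller exactly when $p<2B/(\sqrt{27}\,\lambda\sqrt\alpha)$. Since $2/\sqrt{27}>1/3$, this holds in both cases. So every $\theta_j$ is nonzero at a global minimum.
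\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circle}]
Let $h(z)$ be the column produced by incoming weights $z\in\R^2$, and put
\[
\nu(z)=\big(\alpha(2\lambda_2\|h(z)\|_2^2+\gamma\|z\|_2^2)\big)^{1/2}.
\]
Unit $j$ pays a total penalty of at least $|W_j|\nu(\theta_j)$, with equality after a rescaling that preserves its output. The least penalty for a prediction vector is therefore the gauge of the convex hull of the compact set $\{\pm h(z):\nu(z)=1\}$. By Carath\'eodory's theorem, $n+1$ units attain it.

The optimal prediction vector thus minimizes a strictly convex function that is invariant under cyclic shifts. It is unique, so it is constant. It is also nonzero. Indeed, for $z=x_1$,
\[
\frac1n\sum_i\max\{0,z^\top x_i\}=\frac1{2n}\sum_i|z^\top x_i|\ge\frac1{2n}\sum_i(z^\top x_i)^2=\frac14>\nu(z),
\]
so a small multiple of this unit improves on the zero predictor.

By Lemma~\ref{lem:relu}, a global minimum with $r$ distinct features is linear on each of at most $2r$ closed sectors that cover the plane. A linear function takes a given nonzero value at no more than two points of the circle. Hence $n\le4r$.
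\end{proof}

\end{document}
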